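# Hard Constraints in the Capacity-Achieving Stationary Inputs of the Binary Deletion Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerically optimized run-length laws for the binary deletion channel are nearly geometric when deletions are rare and collapse onto a sparse constellation when they are frequent. We prove that inputs attaining the capacity itself are sparse at every deletion probability $0<d<1$, in the following sense. For any capacity-achieving stationary input, almost surely for all large $\ell$, the law of $\ell$ consecutive bits given all the other bits is supported on at most $2^{(1-c)\ell}$ words, where $c=c(d)>0$. The same exponential thinning holds among the concatenations of any two distinct words of equal length, with $c$ depending on the words. Hence no such input is a Gibbs measure of a summable interaction, and none permits all the local changes allowed by a fixed finite constellation of run lengths. The proof has three parts. First, the position in the output of a cut in an optimal input has bounded conditional entropy. Second, this yields Kuhn–Tucker conditions whose error does not grow with the blocklength. Third, there are two input laws with almost the same output law and very different mutual information. The constraints may depend on the surrounding bits; we do not show that any word is forbidden in every context.

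## I. Introduction

The binary deletion channel BDC$_d$ drops every input bit independently with probability $d$ and delivers the rest, with no record of the lost positions. Dobrushin [1] proved that its capacity is
$$C=\lim_{n\to\infty}\frac{C_n}{n},\qquad C_n=\max_{p_{X^n}}\mathrm I(X^n;Y).\tag{1}$$
This rate is attained by a stationary process [2, Lemma 2.2], and we call any such process an *optimal input*. Neither $C$ nor an optimal input is known explicitly for any $0<d<1$.

Most lower bounds use inputs with independent run lengths [3]–[7]. Upper bounds come from finite blocks [8] and from convex duality [9], and Papailiopoulos [10] has enclosed $C$ to within a hundredth of a bit. These bounds locate the value of the maximum but say little about the maximizer.

Two pictures of the maximizer have been proposed. For small $d$, Kanoria and Montanari [2] showed that a smooth perturbation of fair coin flips is within $O(d^{3-\epsilon})$ of capacity. For large $d$, Khodaiemehr, Feng, and Duman [7] optimized two achievable-rate functionals over free run-length laws and found laws concentrated on a few clusters. They asked whether the maximizers of those functionals resemble the discrete optimal inputs of amplitude-constrained channels [11].

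Failures of full support are known for memoryless models of a single run [9], [12]. Those arguments use the Kuhn–Tucker conditions of one channel use, and the deletion channel has no such reduction. Finite blocks suggest the opposite conclusion. The maximizer in (1) gives every word positive probability, because the undeleted copy of a missing word would make its Kuhn–Tucker divergence infinite.

We show that sparsity is a property of the channel itself, and that it is present for every $d\in(0,1)$. Call a word *admissible* if it has positive conditional probability in a window, given all bits on both sides of the window. There are three contributions.

1. *Optimality conditions.* The output law of an optimal input satisfies a Kuhn–Tucker inequality for every finite word, with equality on average for the input's own words. Both hold up to a constant independent of the length (Theorem 1).
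2. *Indistinguishable inputs.* From any two distinct words of equal length we build two laws on concatenations of $N$ of them, for arbitrarily large $N$. Their outputs are within $N^{-3}$ in total variation, while their values of $\mathrm H(Y\mid X)$ differ by at least $N^{1/4}$ (Proposition 2).
3. *Hard constraints.* For every optimal input and any two such words, almost surely only an exponentially small fraction of their long concatenations is admissible (Theorem 2). Thus no optimal input has finite energy, either on all binary sequences or within an irreducible finite-state constrained system (Corollaries 1 and 2).

The exponent we obtain is very small, and the result does not conflict with the expansion of [2]. It gives no new numerical bound on $C$.

Several ingredients have precedents. Theorem 1 is an analogue of the conditions for memoryless channels [13], [14]. Locating an input position by testing blocks of the output is a technique of trace reconstruction [15]. Step 3 of Lemma 2 adapts the block correlations by which Jeong and Pernice [16] proved that uniform inputs have positive rate. Proposition 2 combines the second-moment method for hiding a sparse signal [17], the familiar comparison of even and odd parities, and the hypergeometric split behind the correction terms of [5], [7].

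Section II fixes the model. Section III bounds the entropy of a cut, and Section IV derives the optimality conditions. Section V constructs the two laws, and Section VI proves the main theorem. Sections VII and VIII give open problems and conclusions.

## II. Model and Optimal Inputs

Throughout, $0<d<1$, $\bar d=1-d$, and logarithms are binary. We fix distinct words $u,v$ of the same length $q$. The *block source* is the two-sided concatenation of independent uniform choices from $\{u,v\}$, with a block starting at position $1$. Constants in $O(\cdot)$ may depend on $d,u,v$ and the process under study; a subscript marks any further dependence. Standard information inequalities [18] are used freely.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $Y_x$, $W_x$ | output of the word $x$, and its law |
| $\sigma W$ | output law when the input has law $\sigma$ |
| $\mathcal H(x)$ | entropy of $W_x$ |
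| $y\preceq y'$ | $y$ is a subsequence of $y'$ |
| $\chi$ | cut entropy, see (2) |
| $\mathcal O_\ell$, $\mathcal A_\ell$ | outside of a window, and its admissible words |
| $Q(y)$ | probability that the output process begins with $y$ |
| $s(x)$ | Kuhn–Tucker slack, see (5) |

### A. Cuts and admissible words

The output is a function of the deletion pattern, so $0\le\mathcal H(x)\le|x|$. Let the words $x_1,\dots,x_r$ have independent outputs $y_1,\dots,y_r$. Their *cut entropy* is
$$\chi(x_1,\dots,x_r)=\mathrm H\bigl(|y_1|,\dots,|y_r|\bigm|y_1\cdots y_r\bigr)=\sum_i\mathcal H(x_i)-\mathcal H(x_1\cdots x_r).\tag{2}$$
It lies between $0$ and $\sum_{i<r}\log(|x_i|+1)$, and for a fixed word it is subadditive in the set of cuts. For random words, $\mathcal H$ and $\chi$ are evaluated at the realized words.

Revealing the cuts between blocks of length $n$ costs at most $\log(n+1)$ bits per block. With subadditivity, this gives the known bounds [8]
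$$nC\le C_n\le nC+\log(n+1).\tag{3}$$
We also use $C>0$ [3].

For a stationary process $X=(X_i)_{i\in\mathbb Z}$, the information $I_n$ between $X_1^n$ and its output is subadditive, so the rate of $X$ is $\inf_nI_n/n$. Thus $X$ is optimal exactly when $I_n\ge nC$ for all $n$. Ergodicity is not assumed.

**Definition 1 (Admissible words).** Let $\mathcal O_\ell$ be the $\sigma$-field generated by the bits $X_i$ with $i\notin\{1,\dots,\ell\}$. The admissible words of length $\ell$ form the random set
$$\mathcal A_\ell=\{x\in\{0,1\}^\ell:\ \Pr[X_1^\ell=x\mid\mathcal O_\ell]>0\}.$$

Almost surely, $x\in\mathcal A_\ell$ implies $xX_{\ell+1}^{\ell'}\in\mathcal A_{\ell'}$ for all $\ell'>\ell$. This follows from the chain rule, since the true value of $X_{\ell+1}^{\ell'}$ has positive probability given $\mathcal O_{\ell'}$.

### B. A test pattern

Let $N_z(y)$ count the occurrences of $z$ as a substring of $y$, and put $F_\theta(y)=N_z(y)-\theta|y|$. Then
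$$|F_\theta(yy')-F_\theta(y)-F_\theta(y')|\le|z|.\tag{4}$$

**Lemma 1 (Test pattern).** There are a word $z$ and concatenations $U,V$ of $u$'s and $v$'s, with $|U|=|V|$ and $V\preceq UU$, that have the following properties.

1. $\mathbb EF_\theta(Y_{aVb})\ge\mathbb EF_\theta(Y_{aUb})+1$ for all $\theta$ and all words $a,b$.
2. For some $\theta$, $\mathbb EF_\theta(Y_x)=O(1)$ uniformly over the substrings $x$ of $UUU\cdots$. For another $\theta$, the same holds when $x$ is the random restriction of the block source to an interval.
3. Fix $\theta$. Let $x$ be a deterministic word or such a restriction, of length $n$, and let $Z_t$ be the value of $F_\theta$ on the output of its first $t$ bits. Then $\mathbb E\max_t(Z_t-\mathbb EZ_t)^2=O(n)$.

*Proof.* *Part 1.* Let $U_0=uuvv$ and $V_0=uvuv$, and define
$$f_w(z;d)=\lim_n\frac{\mathbb EN_z(Y_{w^n})}{n|w|}.$$
Summing over the positions of $|z|$ consecutive survivors writes this as $\bar d^{|z|}$ times a power series in $d$ that converges for $|d|<1$. For $d'>d$, BDC$_{d'}$ is BDC$_d$ followed by further deletions, so $f_w(\cdot;d)$ determines $f_w(\cdot;d')$.

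Suppose that $f_{U_0}(\cdot;d)=f_{V_0}(\cdot;d)$. By analyticity the two agree at deletion probability $0$, so $U_0$ is a substring of $V_0V_0\cdots$. That sequence has period $2q$, which forces $uu=vv$, a contradiction.

The sum of $f_w(z;d)$ over the words $z$ of any given length is $\bar d$. Hence some $z$ has $f_{V_0}(z;d)>f_{U_0}(z;d)$. By (4), $U=U_0^M$ and $V=V_0^M$ satisfy Part 1 for large $M$. Also $V_0\preceq U_0U_0$.

*Part 2.* By (4), the sequence $\mathbb EN_z(Y_{U^n})$ is additive up to a constant, so it equals $\lambda n+O(1)$ for some $\lambda$. Take $\theta=\lambda/(\bar d|U|)$. Incomplete copies at the ends contribute $O(1)$. The block source is treated in the same way.

*Part 3.* Reveal the input and the deletions from left to right, $q$ positions at a time. By (4), the Doob martingale of $Z_n-\mathbb EZ_n$ has bounded increments and stays within $O(1)$ of $Z_t-\mathbb EZ_t$. Apply Doob's $L^2$ inequality. ∎

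## III. The Entropy of a Cut

A cut in the middle of a periodic word of length $n$ has entropy about $\frac12\log n$. This section shows that a cut in an optimal input has bounded entropy. The bound also tolerates overwriting a window next to the cut.

For an interval $J$, let $Y_J$ be the output of $X_J$, let $P_J$ be its law, and put
$$\imath_J=\log\frac{W_{X_J}(Y_J)}{P_J(Y_J)}.$$
Let $B_k$ be the supremum of $\mathrm I(X_J;X_{J'})$ over adjacent intervals $J,J'$ of length $2^k$.

**Definition 2 (Traceable process).** A two-sided process is *traceable* if

- (T1) for some $c_0>0$ and all intervals $J$ of large length $n$, $\Pr[\imath_J<c_0n]\le n^{-1/4}$;
- (T2) $\sum_k2^{-k}B_k<\infty$.

**Lemma 2 (Traceability).** Every optimal input is traceable, and so is the block source.

*Proof.* *Step 1: condition (T2).* For a stationary process with block entropies $H_n$, we have $B_k=2H_{2^k}-H_{2^{k+1}}$, and the series telescopes. For the block source, $B_k\le1$.

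*Step 2: condition (T1) for an optimal input.* Split $X_J$ into $r=O(n^{2/3})$ pieces $x_i$ of length at most $\lceil n^{1/3}\rceil$, with outputs $y_i$. Let $P_i^*$ be the average of two laws on words of length at most $|x_i|$: the uniform law, and the optimal output law for blocklength $|x_i|$. Then $\mathrm D(W_{x_i}\|P_i^*)\le C_{|x_i|}+1$ [13, Thm. 4.5.1]. Put
$$\Sigma=\sum_i\log\frac{W_{x_i}(y_i)}{P_i^*(y_i)}.$$
Given $X$, the terms are independent and of size $O(n^{1/3})$. By (3), $\mathbb E(\Sigma-Cn)^+=O(n^{2/3}\log n)$.

Summing first over the input gives $\mathbb E2^{\imath_J-\Sigma}\le\sum_{y_1,\dots,y_r}\prod_iP_i^*(y_i)=1$. Hence $\mathbb E(\imath_J-\Sigma)^+\le1$. Since $\mathbb E\imath_J\ge Cn$,
$$\mathbb E(Cn-\imath_J)^+\le\mathbb E(\imath_J-Cn)^+=O(n^{2/3}\log n).$$
Markov's inequality gives (T1) with $c_0=C/2$.

*Step 3: the block source has positive rate.* Let $I^\circ$ be its rate. As in (3), $nI^\circ\le I_n\le nI^\circ+\log(n+1)$ when $q$ divides $n$. It suffices to find such an $n$ with $I_n>\log(n+1)$.

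Take $n=r^3|U|$, divided into $r$ segments of $r^2$ cells of length $|U|$. Let $S_i$ be the number of cells of segment $i$ equal to $V$, minus the number equal to $U$. Take the $\theta$ of Lemma 1 for the block source, and let $T_i'$ be the value of $F_\theta$ on the output of segment $i$. By that lemma,
$$\mathbb E[S_iT_i']\ge2^{-|U|/q}r^2,\qquad\mathbb E[T_i'^2]=O(r^2).$$

Define $T_i$ like $T'_i$, but as a function of the whole output $Y$: a segment boundary at input position $t$ is placed at output position $\min(\lfloor\bar dt\rfloor,|Y|)$. Except with probability $e^{-\Omega(\sqrt r)}$, this moves each boundary by at most $r^{7/4}$ input bits. Parts 2 and 3 of Lemma 1 give $\mathbb E(T_i-T_i')^2=O(r^{7/4})$.

Thus $\mathbb E[S_iT_i]=\Omega(r^2)$, and Cauchy–Schwarz gives $\mathbb E\bigl[\mathbb E[S_i\mid Y]^2\bigr]=\Omega(r^2)$. On the other hand, $\mathbb Ee^{\lambda S_i}\le e^{\lambda^2r^2/2}$, so the variational formula for relative entropy bounds this quantity by $2r^2\,\mathrm I(S_i;Y)$. The $S_i$ are independent, and therefore
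$$I_n\ge\sum_i\mathrm I(S_i;Y)=\Omega(r).$$

*Step 4: condition (T1) for the block source.* Split $X_J$ at block boundaries into $r=O(n^{2/3})$ pieces of length $O(n^{1/3})$. Define $\Sigma$ as in Step 2, with the true output laws $P_i$ of the pieces. It has mean at least $I^\circ n-O(n^{1/3})$ and variance $O(n^{4/3})$.

Since $W_{X_J}(Y_J)\ge\prod_iW_{x_i}(y_i)$,
$$\mathbb E2^{\Sigma-\imath_J}\le\mathbb E\frac{P_J(Y_J)}{\prod_iP_i(y_i)}\le(n+1)^r.$$
The inequalities of Chebyshev and Markov give (T1) with $c_0=I^\circ/2$. ∎

**Proposition 1 (Localized cuts).** Let $X$ be traceable. There is a constant $\kappa_1$ such that, for all $t,\ell\ge0$, all $L\ge t+\ell$, and every random $\ell$-bit word $w$, which may depend on $X$,
$$\mathbb E\,\chi\bigl(X_1^t,\,w,\,X_{t+\ell+1}^L\bigr)\le\kappa_1\log(\ell+2).$$

*Proof.* Let $\alpha,\beta,\gamma$ be the three outputs, $Y=\alpha\beta\gamma$, and $K=|\alpha|$. Since $|\beta|\le\ell$, it suffices to describe $K$ to a decoder that knows $X_1^t$ and $Y$.

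Let $n_1$ be the larger of $\ell$ and a large constant. A *scale* is a power of two $n$ with $n_1\le n\le t$. If there is none, then $K<2n_1$ and we are done.

*Step 1: hits.* At scale $n$, let $J=\{t-n+1,\dots,t\}$ and $A=X_J$. A word $y$ *matches* if $W_A(y)>0$ and $W_A(y)\ge2^{c_0n}P_J(y)$; in particular $|y|\le n$. A *hit* is a position of $Y$ where a matching substring ends. The scale is *missed* if the output of $A$ does not match, which has probability at most $n^{-1/4}$. Otherwise $K$ is a hit.

*Step 2: the description.* First tell the decoder which scales are missed. This has entropy $O(1)$.

The decoder treats the scales in decreasing order. It enters scale $n$ with an estimate within $8n$ of $K$ and leaves with an estimate within $4n$. The first estimate is $0$.

If the scale is not missed, and the hits within $8n$ of the current estimate have diameter at most $4n$, the decoder moves to the smallest of them. Otherwise it receives one bit saying on which side $K$ lies, and moves by $4n$.

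After the last scale, $O(\log(\ell+2))$ bits identify $K$. The bits received along the way form a prefix-free code, so it remains to show that their expected number is bounded.

*Step 3: false hits.* Suppose that a bit is needed at a scale $n=2^k$ that is not missed. Then there is a hit $j$ with $2n<|j-K|\le16n$. Its substring lies either before the output of $A$ or inside $\gamma$.

Fix a power of two $2^h\ge40/\bar d$. Let $Y^-$ be the output of the $2^hn$ bits of $X$ before $J$, and $Y^+$ that of the $2^hn$ bits after position $t+\ell$. Except with probability $e^{-\Omega(n)}$, both have length at least $17n$, and then one of them has a matching substring.

Every fixed word matches with probability at most $2^{-c_0n}$, by Markov's inequality. If $Y^\pm$ were independent of $A$, it would therefore have a matching substring with probability at most $(2^hn)^22^{-c_0n}$. By data processing, the true probability is at most
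$$\frac{\mathrm I(A;Y^\pm)+1}{c_0n-2\log(2^hn)}=O\bigl(2^{-k}(B_{k+h+1}+1)\bigr).$$
This is summable over $k$ by (T2). ∎

## IV. Optimality Conditions with Bounded Error

Let $X$ be an optimal input. The output of $X_1X_2\cdots$ is stationary; let $Q(y)$ be the probability that it begins with $y$. Since $C>0$, with positive probability $X$ changes symbol infinitely often. Hence $Q(y)>0$ for every word $y$.

Let $K_t$ be the number of survivors among the first $t$ bits, and let $G_t$ be the number of $t'\ge0$ with $K_{t'}=K_t$. Then $\mathbb EG_t\le2/\bar d$.

### A. Two inequalities for the output law

**Lemma 3 (Random cuts).** Let $L_1,\dots,L_r$ be uniform on $\{n+1,\dots,2n\}$, independent of each other and of everything else. Let $y_1,\dots,y_r$ be the outputs of consecutive pieces of $X_1X_2\cdots$ with these lengths. Suppose that $\Gamma\ge0$ sums to at most $1$ over the $r$-tuples of words with any fixed lengths. Then, uniformly in $n$,
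$$\mathbb E\log^+\frac{\Gamma(y_1,\dots,y_r)}{Q(y_1\cdots y_r)}=O(r).$$

*Proof.* Put $t_i=L_1+\dots+L_i$. Given the deletions, each vector of output lengths arises from at most $\prod_iG_{t_i}$ choices of $(t_i)$. There are at most $(2n+1)^r$ length vectors. For each fixed one, $\Gamma/Q$ evaluated on the output process has mean at most $1$. Hence
$$\mathbb E\frac{\Gamma}{Q\prod_iG_{t_i}}\le\Bigl(\frac{2n+1}{n}\Bigr)^r\le3^r.$$
Jensen's inequality gives the bound $\log(1+3^r)+r\log(2/\bar d)$. ∎

The next lemma limits how far $Q$ can fall when symbols are removed from the middle of a word. Put
$$R(\alpha,\gamma)=\sum_\beta(3/4)^{|\beta|}Q(\alpha\beta\gamma).$$
The sum of $R$ over all $\alpha,\gamma$ of given lengths is $4$.

**Lemma 4 (Removing output symbols).** If $\beta\preceq\beta'$, $r=|\beta'|-|\beta|$, and $0<\varepsilon<1$, then
$$Q(\alpha\beta'\gamma)\le\Bigl(\frac5{\varepsilon d}\Bigr)^{r}2^{\varepsilon|\beta'|}\,Q(\alpha\beta\gamma)^{1-\varepsilon}R(\alpha,\gamma)^\varepsilon.$$

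*Proof.* Fix $\alpha,\gamma$. Condition on the position of the last survivor of $\alpha$ (position $0$ if $\alpha$ is empty), on that of the first survivor after the middle word, and on the input $x$ strictly between them. This gives weights $\omega(x)\ge0$ such that
$$Q(\alpha y\gamma)=\sum_x\omega(x)W_x(y)\ \text{ for all }y,\qquad R(\alpha,\gamma)=\sum_x\omega(x)(1-\bar d/4)^{|x|}.$$

Let $n=|x|$. An embedding of $\beta'$ in $x$ consists of an embedding of $\beta$ and $r$ further positions. Therefore
$$W_x(\beta')\le\binom nr(\bar d/d)^rW_x(\beta)\le\Bigl(\frac5{\varepsilon d}\Bigr)^r(1+\varepsilon\bar d/5)^nW_x(\beta).$$
Also,
$$W_x(\beta')\le2^{|\beta'|}\,\mathbb E2^{-|Y_x|}=2^{|\beta'|}(1-\bar d/2)^n.$$
Take the geometric mean of these bounds with weights $1-\varepsilon$ and $\varepsilon$, and use
$$(1+\varepsilon\bar d/5)(1-\bar d/2)^\varepsilon\le\bigl[(1+\bar d/4)(1-\bar d/2)\bigr]^\varepsilon\le(1-\bar d/4)^\varepsilon.$$
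Sum against $\omega$ and apply Hölder's inequality. ∎

### B. The conditions

**Theorem 1 (Kuhn–Tucker conditions).** For every optimal input there are constants $\kappa,\kappa'$ such that the slack
$$s(x)=\mathcal H(x)+C|x|+\kappa+\mathbb E\log Q(Y_x)\tag{5}$$
has the following properties.

1. $s(x)\ge0$ for every finite word $x$.
2. $\mathbb E\,s(X_1^L)\le\kappa'$ for every $n$, where $L$ is uniform on $\{n+1,\dots,2n\}$ and independent of $X$.

*Proof.* *Step 1: rare insertions.* Fix $x$ and a small $\rho>0$. After each bit of $X_1^n$, independently with probability $\rho$, insert a copy of $x$. Call the result $X'$ and its output $Y'$, and let $Y$ be the output of the original bits. By (3), conditioning on $|X'|$,
$$\mathrm I(X';Y')\le Cn(1+\rho|x|)+O_x(\log n).$$
Cutting at the insertions and using Proposition 1 with $\ell=0$ gives
$$\mathrm H(Y'\mid X')\le\mathrm H(Y\mid X_1^n)+n\rho\bigl(\mathcal H(x)+\kappa_1\bigr).$$

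*Step 2: the output entropy.* Let $\xi_t$ be the output of the copy inserted after bit $t$, taken empty if there is no copy. Let $M_j=\beta$ if a nonempty $\xi_t=\beta$ starts at position $j$ of $Y'$, and $M_j=*$ otherwise. Sums over $\beta$ below run over the nonempty outputs of $x$.

The pair $(Y',M)$ determines $Y$. Together with the deletions of the original bits, it determines each nonempty $\xi_t$ and leaves at most $G_t$ choices for its index. Hence
$$\mathrm H(Y',M)\ge\mathrm H(Y)+n\rho\sum_\beta W_x(\beta)\log\frac1{\rho W_x(\beta)}-n\rho\log\frac2{\bar d}.$$

To bound $\mathrm H(M\mid Y')$, encode $M_j=\beta$ with probability $\rho W_x(\beta)/Q(\beta)$ whenever $\beta$ occurs in $Y'$ at $j$, and give the remaining probability to $*$. The expected number of occurrences of $\beta$ in $Y'$ is at most $nQ(\beta)+2|x|\rho n$. Since $-\log(1-p)\le2p$ for $0\le p\le1/2$,
$$\mathrm H(M\mid Y')\le n\rho\sum_\beta W_x(\beta)\log\frac{Q(\beta)}{\rho W_x(\beta)}+2n\rho+O_x(n\rho^2).$$

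*Step 3: Part 1.* Put $\kappa=\kappa_1+2+\log(2/\bar d)$. Subtracting the bounds above gives
$$\mathrm I(X';Y')\ge I_n+n\rho\bigl(-\mathbb E\log Q(Y_x)-\mathcal H(x)-\kappa\bigr)-O_x(n\rho^2).$$
Use $I_n\ge nC$ and the upper bound of Step 1. Letting $n\to\infty$ and then $\rho\to0$ gives $s(x)\ge0$.

*Step 4: Part 2.* Take $r$ pieces $x_i$ as in Lemma 3, with concatenation $x$ and output $y$. Each piece is distributed as $X_1^L$. The sum of $Q$ over words of length at most $2rn$ is $2rn+1$. Conditioning on the lengths, Gibbs' inequality and optimality give
$$-\mathbb E\log Q(y)\ge\mathbb E\bigl[\mathcal H(x)+C|x|\bigr]-\log(2rn+1).$$
Proposition 1 gives $\mathbb E\mathcal H(x)\ge\sum_i\mathbb E\mathcal H(x_i)-r\kappa_1$. Lemma 3 with $\Gamma=\prod_iQ(y_i)$ gives $\sum_i\mathbb E\log Q(y_i)\le\mathbb E\log Q(y)+O(r)$. Together,
$$r\,\mathbb Es(X_1^L)\le O(r)+\log(2rn+1).$$
Divide by $r$ and let $r\to\infty$. ∎

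## V. Input Laws with Almost the Same Output

Equality in Theorem 1 would make $\mathcal H(x)+C|x|$ a linear function of $W_x$. This section builds the obstruction to that.

A faint disturbance at a random place in a long periodic word is almost undetectable from the output. Someone who knows the input can still find it, and so learns where the word lies in the output. A second disturbance adds little to this knowledge. The entropy $\mathcal H$ therefore responds nonlinearly to a count that the output hardly reveals.

### A. The two laws

**Proposition 2 (Parity pair).** For arbitrarily large $N$ there are laws $\sigma^+,\sigma^-$ on $\{u,v\}^N$ such that
$$\|\sigma^+W-\sigma^-W\|_{\rm TV}\le N^{-3},\qquad\mathbb E_{\sigma^-}\mathcal H-\mathbb E_{\sigma^+}\mathcal H\ge N^{1/4}.$$

*Proof.* We use a large integer $\Lambda$ and then let $m\to\infty$. Constants without a subscript do not depend on $\Lambda$. A *cell* is a copy of $U$ or $V$.

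*Step 1: construction.* The *plain group* is $U^{4m^2}$. Its middle half consists of $m$ *slots*, each equal to $(UU)^m$.

To form a *marked group*, choose one slot uniformly and replace each of its $m$ pairs $UU$ by $V$, independently with probability $\Lambda^2/\sqrt m$. If $D$ pairs were replaced, append $U^D$ to the group, which restores its length.

A *frame* consists of $U^{\Lambda^2m^2}$, then $22$ groups, then $U^{\Lambda^2m^2}$ again. A word of law $\sigma^\pm$ is a concatenation of $m$ independent frames. Under $\sigma^+$ the set of marked groups in a frame is uniform among sets of even size, and under $\sigma^-$ among sets of odd size. Marked groups are generated independently. Thus $N=O_\Lambda(m^3)$.

*Step 2: the outputs.* The output of $U^n$ is a concatenation of $\mathrm{Bin}(n,p)$ independent nonempty cell outputs, where $p=1-d^{|U|}$. Appending $U^D$ to the final stretch $U^{m^2}$ of a group therefore changes its output law by $O(D/m)$ in total variation. On average this is $O_\Lambda(m^{-1/2})$.

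Omit the appended cells, and reveal the output of each pair separately. Since $V\preceq UU$, the ratio $W_V/W_{UU}$ is bounded. Under the plain law, the likelihood ratio of one modified slot thus has second moment
$$\bigl(1+O(\Lambda^4/m)\bigr)^m=O_\Lambda(1).$$
The likelihood ratio of the group is the average of $m$ independent such ratios, so its variance is $O_\Lambda(1/m)$. Hence the difference $\nu$ between the output laws of a plain and a marked group satisfies $\|\nu\|_1=O_\Lambda(m^{-1/2})$.

For the $22$ groups of a frame, the even and odd joint output laws differ by $2^{-21}\nu^{\otimes22}$. Concatenation does not increase total variation. Summing over frames,
$$\|\sigma^+W-\sigma^-W\|_{\rm TV}=O_\Lambda(m^{-10})\le N^{-3}.$$

*Step 3: reduction to cuts.* Cut the word at the $23$ group boundaries of every frame, and let $\chi$ be the cut entropy. Each group is marked with probability $1/2$ under both laws. By (2),
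$$\mathbb E_{\sigma^-}\mathcal H-\mathbb E_{\sigma^+}\mathcal H=\mathbb E_{\sigma^+}\chi-\mathbb E_{\sigma^-}\chi.$$
A frame has no marked group with probability $p_+=2^{-21}$ under $\sigma^+$ and $p_-=0$ under $\sigma^-$. We will prove that
$$\mathbb E_{\sigma^\pm}\chi=m\bigl(23\log m+p_\pm\log\Lambda+O(1)\bigr).\tag{6}$$
For large $\Lambda$, the difference is then at least $m\ge N^{1/4}$.

*Step 4: lower bound in (6).* Let $b(n)=\mathrm H(\mathrm{Bin}(n,p))=\frac12\log n+O(1)$. Consider a word $U^{n_1}\cdots U^{n_r}$, and reveal the list of its nonempty cell outputs. The cuts are then equivalent to the numbers of such cells in the pieces, and the list reveals only their sum. Hence
$$\chi(U^{n_1},\dots,U^{n_r})\ge\sum_ib(n_i)-b\Bigl(\sum_in_i\Bigr).$$

For a frame without marked groups, this gives $23\log m+\log\Lambda-O(1)$. In any other frame, each cut is the midpoint of a stretch $U^{2m^2}$, which contributes $\log m-O(1)$. All these frames and stretches are disjoint. Revealing their separate outputs shows that the contributions add.

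*Step 5: upper bound in (6).* Describe the cuts from left to right. The output length of a group has entropy $\log m+O(1)$. That of the piece before the first cut of a frame has entropy $\log(\Lambda m)+O(1)$. We must remove the term $\log\Lambda$ when the frame has a marked group.

Measure positions from the preceding cut, or from the start of the word. Let the first modified slot of the frame start after $t=O(\Lambda^2m^2)$ input bits, of which $K$ survive. Take the $\theta$ of Lemma 1 for $UUU\cdots$. Scan the output interval $[\bar dt-\Lambda^2m,\ \bar dt+\Lambda^2m]$ from the left. Let $\hat K$ be the first position where $F_\theta$ of the scanned part reaches $\Lambda^2\sqrt m/4$, or the right endpoint if there is none.

Let $J$ be the input interval of radius $4\Lambda^2m/\bar d$ around $t$. For large $m$ it contains no cell $V$ outside the slot. With probability $1-O(\Lambda^{-2})$, all of the following hold:

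- $D\ge\Lambda^2\sqrt m/2$ for this slot;
- each half of $J$ has at least $2\Lambda^2m$ survivors;
- $|K-\bar dt|\le\Lambda^2m/2$;
- the process $Z$ of Lemma 1 on $J$ stays within $\Lambda^2\sqrt m/20$ of its mean given the input.

The first two fail with probability $o(1)$. The last two use Chebyshev's inequality and Part 3 of Lemma 1.

On this event, the scanned interval lies within the output of $J$ and, for large $\Lambda$, contains the output of the slot. The mean of $Z$ is $O(1)$ before the slot and at least $D-O(1)$ at its end. The threshold is thus first reached inside the slot, and $|\hat K-K|\le2|U|m$.

Off this event, $|\hat K-K|\le\Lambda^2m+|K-\bar dt|$, and $K$ has standard deviation $O(\Lambda m)$. Cauchy–Schwarz now gives $\mathbb E|\hat K-K|=O(m)$.

The first cut of the frame precedes the slot by a known number $O(m^2)$ of input bits. It too can therefore be estimated with mean absolute error $O(m)$. An integer error of that size has entropy at most $\log m+O(1)$, which proves (6). ∎

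### B. Improving a dense set of words

**Proposition 3 (Replacement).** For every $A>0$ there are $\delta\in(0,\frac14)$ and $c>0$ such that the following holds for all large $k$. Let $w$ be uniform on a set $T\subset\{u,v\}^k$ with $|T|\ge2^{(1-c)k-1}$. Then there is a random word $w'$ of length at most $(1+2\delta)qk$ such that

1. $\mathbb E\mathcal H(w')\le\mathbb E\mathcal H(w)-A\,\delta\log(1/\delta)\,k$;
2. the outputs can be coupled so that $Y_w\preceq Y_{w'}$ with probability at least $1-\delta$.

*Proof.* Take a large $N$ from Proposition 2, and let $\pi_0$ be the uniform law on $\{u,v\}^N$. Put
$$\pi=\pi_0+2^{-N}(\sigma^+-\sigma^-),\quad\delta=4q\,2^{-N}N^{-2},\quad m=\lceil k/N\rceil,\quad m'=m+\lfloor\delta m\rfloor.$$
Then $\pi$ is a probability law. Let $w'$ be a concatenation of $m'$ independent samples from $\pi$. Note that the law of $w$ has relative entropy at most $ck+1$ with respect to the uniform law.

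*Step 1: comparison with the block source.* Let $w^\circ$ be a concatenation of $m'$ independent samples from $\pi_0$. Couple it with $w'$ by selecting each sample independently with probability $2^{-N}$. A selected sample has law $\sigma^-$ in $w^\circ$ and $\sigma^+$ in $w'$, and the other samples agree.

Cut at both ends of every selected sample. Conditionally on the selection of one sample, $w^\circ$ is the block source with one window overwritten. Thus (2) and Propositions 1 and 2 give
$$\mathbb E\mathcal H(w')\le\mathbb E\mathcal H(w^\circ)-m'2^{-N}\bigl(N^{1/4}-\kappa_1\log(qN+2)\bigr).$$
For large $N$, the subtracted term is at least $\delta kN^{5/4}/(8q)$.

*Step 2: Part 1.* Truncating $w^\circ$ to $k$ blocks lowers $\mathcal H$ by at most $2\delta qk$. Cut the truncated word and $w$ into pieces of $b$ blocks, where $\log(qb+1)\le\delta b/2$. The cut entropy of $w$ is at most $\delta k/2$.

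By Pinsker's inequality, the total variation distances between corresponding pieces sum to at most $\sqrt{\lceil k/b\rceil(ck+1)}$. Each piece has $\mathcal H\le qb$. So, for small $c$ and large $k$,
$$\mathbb E\mathcal H(w^\circ)\le\mathbb E\mathcal H(w)+(2q+1)\delta k.$$
Since $\log(1/\delta)\le2N$, Part 1 holds once $N$ is large enough.

*Step 3: Part 2.* Pad $w$ with independent uniform blocks to $mN$ blocks, and let $\beta_1,\dots,\beta_m$ be the outputs of its $N$-block pieces. Let $t_i$ be the total variation distance from $\pi_0W$ to the law of $\beta_i$ given its predecessors. Data processing, the chain rule, and Pinsker's inequality give
$$\sum_i\mathbb Et_i\le\sqrt{m(ck+1)}.$$

Generate the $\beta_i$ in order, along with an i.i.d. stream of words of law $\pi W$. At step $i$, couple $\beta_i$ maximally with the next unused stream word. They differ with conditional probability at most $t_i+2^{-N}N^{-3}$. If they differ, take further stream words until their concatenation contains $\beta_i$ as a subsequence.

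For large $N$, a stream word contains a prescribed symbol with probability at least $1/2$. So the number $E_i$ of further words has conditional mean at most $2qNt_i+\delta/2$ and conditional variance $O(N^2)$. By the inequalities of Markov and Chebyshev,
$$\Pr\Bigl[\sum_iE_i>\delta m\Bigr]\le\frac{8qN}{\delta}\sqrt{\frac{ck+1}{m}}+O\Bigl(\frac{N^2}{\delta^2m}\Bigr).$$
This is at most $\delta$ for small $c$ and large $k$. Outside this event, $Y_w$ is a subsequence of the concatenation of the first $m'$ stream words, which has the law of $Y_{w'}$. ∎

## VI. Hard Constraints in Optimal Inputs

### A. The theorem

**Theorem 2 (Hard constraints).** Let $0<d<1$, and let $u\ne v$ be binary words of equal length. There is $c=c(d,u,v)>0$ such that every optimal input almost surely has the following property. For all large $k$ and all words $f,g$ with $|f|+|g|\le k$,
$$\bigl|\{w\in\{u,v\}^k:\ fwg\text{ is admissible}\}\bigr|\le2^{(1-c)k}.$$

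*Proof.* Take $\delta$ and $c$ from Proposition 3, for a value of $A$ that depends only on $d$ and $q$ and is fixed in Step 5.

Let $\mathcal B_\ell\in\mathcal O_\ell$ be the event that, for some $k\ge\ell/(2q+2)$ and some $f,g$ with $|f|+|g|+qk=\ell$, the set
$$T=\{w\in\{u,v\}^k:\ fwg\in\mathcal A_\ell\}$$
has more than $2^{(1-c)k}$ elements. If the conclusion fails at $k$, extending $g$ by the true bits shows that $\mathcal B_\ell$ holds for the power of two $\ell\in[(q+1)k,\,2(q+1)k)$. By Borel–Cantelli, it suffices to prove
$$\Pr[\mathcal B_\ell]=O\bigl(\ell^{-1/2}\log\ell\bigr).\tag{7}$$

*Step 1: admissible words have small slack.* On $\mathcal B_\ell$, choose $(k,f,g)$ by a fixed rule and overwrite $X_1^\ell$ with $fwg$, where $w$ is uniform on $T$. Off $\mathcal B_\ell$, change nothing. Only admissible words are written, so the new sequence has a density $\zeta$ with respect to the law of $X$, and $\mathbb E[\zeta\mid\mathcal O_\ell]=1$.

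Shift-invariant events belong to $\mathcal O_\ell$ up to null sets. By the ergodic theorem, averages of shifts of $\zeta$ therefore converge to $1$ in $L^1$.

Take $L_1,L_2$ as in Lemma 3, with $n\ge\ell$, and put $L=L_1+L_2$. Perform the overwriting in the window that follows position $L_1$, with $\mathcal B_\ell$ shifted accordingly. Write $X_1^L=ax_0b$, where $|a|=L_1$ and $|x_0|=\ell$, and let $\tilde x$ be the new content of the window.

Given $L$, the position $L_1$ is uniform on an interval whose length tends to infinity in probability. Hence the total variation distance between the laws of $a\tilde xb$ and $X_1^L$ tends to $0$ as $n\to\infty$.

Step 4 of the proof of Theorem 1 also gives $\mathbb Es(X_1^L)=O(1)$ for this $L$. Indeed, $L$ is at most $4n$ and takes each value with probability at most $1/n$, so Lemma 3 holds for independent copies of $L$ with $5^r$ in place of $3^r$. With Proposition 1 and $s\ge0$, we obtain
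$$\Pr\bigl[s(a\tilde xb)+\chi(a,\tilde x,b)>\sqrt\ell\,\bigr]=O\bigl(\ell^{-1/2}\log\ell\bigr)\tag{8}$$
for all large $n$. The required $n$ may be enormous, because admissible words can be very rare. This is why the constants of Theorem 1 must not depend on the length.

*Step 2: a local potential.* For fixed $a,b$, let $\alpha,\gamma$ be their independent outputs. Define
$$\varphi(\beta)=\mathbb E\log\frac{R(\alpha,\gamma)}{Q(\alpha\beta\gamma)},\qquad\Theta=\mathcal H(a)+\mathcal H(b)+C(|a|+|b|)+\kappa+\mathbb E\log R(\alpha,\gamma).$$
By (2) and (5), every word $x$ satisfies
$$\mathbb E\varphi(Y_x)=\mathcal H(x)+C|x|+\Theta-\chi(a,x,b)-s(axb).\tag{9}$$

Apply Lemma 3 with $r=2$ and
$$\Gamma(y_1,y_2)=\frac1{4(\ell+1)}\sum_{j\le\min(\ell,|y_2|)}2^{-j}R\bigl(y_1,y_2^{(j)}\bigr),$$
where $y_2^{(j)}$ is $y_2$ without its first $j$ symbols. Keeping the term $j=|Y_{x_0}|$ shows that
$$\mathbb E\varphi(Y_{x_0})\le\ell+\log(4\ell+4)+\eta,$$
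where $\eta\ge0$ is a function of $(a,x_0,b)$ with mean $O(1)$. By (9) with $x=x_0$, the quantity $(\Theta-\ell)^+$ has mean $O(\log\ell)$. Thus
$$\Pr[\Theta>2\ell]=O(\ell^{-1}\log\ell).\tag{10}$$

*Step 3: a fixed context.* Suppose that (7) fails. By (8) and (10), for arbitrarily large $\ell$ there are fixed $a,b,k,f,g$ with $\Theta\le2\ell$, and a set $T'\subset\{u,v\}^k$ of size at least $2^{(1-c)k-1}$, such that
$$s(a\,fwg\,b)+\chi(a,fwg,b)\le\sqrt\ell\qquad\text{for all }w\in T'.\tag{11}$$
We show that this is impossible.

*Step 4: regularity of the potential.* The definition of $R$ gives $\varphi(\beta)\ge-|\beta|$. For $\beta\preceq\beta'$, Lemma 4 gives
$$(1-\varepsilon)\varphi(\beta)\le\varphi(\beta')+(|\beta'|-|\beta|)\log\frac5{\varepsilon d}+\varepsilon|\beta'|.\tag{12}$$

Let $|\beta|\le\ell$, and take $x=(01)^j$ with $j=\lceil2\ell/\bar d\rceil$. Greedy embedding uses on average at most $1/\bar d$ pairs per symbol, so $\beta\preceq Y_x$ with probability at least $1/2$.

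By (9) and $s\ge0$, the nonnegative variable $\varphi(Y_x)+2j$ has mean at most $6j+2\ell$. Hence some $\beta'\succeq\beta$ of length at most $2j$ has $\varphi(\beta')\le12j+4\ell$. Now (12) with $\varepsilon=1/2$ yields
$$\varphi(\beta)\le A_0\ell\qquad\text{for all }|\beta|\le\ell,$$
where $A_0$ depends only on $d$.

*Step 5: contradiction.* Let $w$ be uniform on $T'$, and take $w'$ from Proposition 3. Couple the outputs $\beta$ of $fwg$ and $\beta'$ of $fw'g$ so that $\beta\preceq\beta'$ with probability at least $1-\delta$. Then $|\beta'|\le2\ell$ and
$$\mathbb E\bigl[(|\beta'|-|\beta|)\mathbf 1\{\beta\preceq\beta'\}\bigr]\le3\delta\ell.$$

When $\beta\preceq\beta'$, use (12) with $\varepsilon=\delta$. Otherwise use $\varphi(\beta)-\varphi(\beta')\le(A_0+2)\ell$. This gives
$$\mathbb E\varphi(\beta)-\mathbb E\varphi(\beta')\le A_1\delta\log(1/\delta)\,\ell,$$
where $A_1$ depends only on $d$.

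In the other direction, (2), (9), (11), and $s\ge0$ give
$$\mathbb E\varphi(\beta)-\mathbb E\varphi(\beta')\ge\mathbb E\mathcal H(w)-\mathbb E\mathcal H(w')-2\log(\ell+1)-2\delta\ell-\sqrt\ell.$$
Take $A=(2q+2)(A_1+2)$. By Proposition 3 and $\log(1/\delta)\ge2$, the right-hand side is at least
$$(A_1+1)\,\delta\log(1/\delta)\,\ell-2\sqrt\ell$$
for large $\ell$. The two bounds are then incompatible, which proves (7). ∎

### B. Consequences

A stationary process has *finite energy* if $0<\Pr[X_1=1\mid\mathcal O_1]<1$ almost surely. Every Gibbs measure of an absolutely summable interaction has this property [19].

**Corollary 1 (No finite energy).** Let $0<d<1$.

1. There is $c(d)>0$ such that every optimal input almost surely satisfies $|\mathcal A_\ell|\le2^{(1-c(d))\ell}$ for all large $\ell$.
2. No optimal input has finite energy.
3. For each $\epsilon>0$, the stationary inputs with $\epsilon\le\Pr[X_1=1\mid\mathcal O_1]\le1-\epsilon$ almost surely have rates bounded away from $C$.

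*Proof.* Part 1 is Theorem 2 with $u=0$ and $v=1$. Under finite energy, flipping finitely many bits preserves null sets, so every word is admissible. This proves Part 2. The class in Part 3 is defined by closed inequalities between cylinder probabilities and is weakly compact. The rate $\inf_nI_n/n$ is upper semicontinuous, so it has a maximum on this class. By Part 2, that maximum is below $C$. ∎

One might hope to remove the obstruction by imposing a fixed constraint first. Let $\mathcal S$ be the set of label sequences of two-sided walks in a finite, strongly connected directed graph with binary edge labels. An example is the set of sequences whose run lengths lie in a given finite set. Call $X$ *free on* $\mathcal S$ if, almost surely, $X\in\mathcal S$ and every filling of a window that keeps the sequence in $\mathcal S$ is admissible. This allows dependence of unbounded range between the runs.

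**Corollary 2 (No fixed constellation).** For $0<d<1$, no optimal input is free on any such $\mathcal S$.

*Proof.* Suppose that one is. Since $C>0$, the number of words occurring in $\mathcal S$ is unbounded as their length grows. So two walks have the same endpoints and length but different labels. Closing both with a common return walk gives two closed walks at one vertex $i$, with labels $u\ne v$ of equal length $q$.

Fix a walk that presents $X$. Let $f$ label a shortest walk to $i$ from its vertex at time $0$, and put $\ell=|f|+qk+\lfloor k/2\rfloor$. Its vertex at time $|f|+qk$ is in the same cyclic class as $i$. For large $k$ there is therefore a walk of length $\lfloor k/2\rfloor$ from $i$ to its vertex at time $\ell$; call its label $g$.

All $2^k$ words $fwg$ keep the sequence in $\mathcal S$, so all are admissible. This contradicts Theorem 2. ∎

## VII. Discussion and Open Problems

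### A. Forbidden words

Theorem 2 lets the excluded fillings depend on the whole outside of the window. We have not proved that some word has unconditional probability zero. The obstacle is Step 1 of the proof, which controls the slack only in typical contexts. A word excluded there might still occur in exceptional surroundings, such as a very long periodic stretch.

### B. The size of the constellation

The proof relies on rare, nearly periodic words, and its exponent is far too small to be seen numerically. It therefore does not account for the pronounced clusters found in [7], nor does it settle the questions posed there about the two functionals. Those clusters suggest a stronger statement about the channel: does the best exponent $c(d)$ in Corollary 1 tend to $1$ as $d\to1$?

### C. Other channels

Proposition 2 uses the fact that a cell can vanish without a trace, and Lemma 4 uses the subsequence order. Both have natural counterparts for repeat channels that allow deletions. Channels with random insertions would need a substitute for Lemma 4.

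## VIII. Conclusion

We proved that, for every $0<d<1$, each capacity-achieving stationary input of the binary deletion channel obeys hard constraints. Given the rest of the sequence, all but an exponentially small fraction of the fillings of a long window have probability zero. The same holds among the concatenations of any two distinct words of equal length, so the constraints cannot be absorbed into a fixed finite constellation of run lengths.

## References

[1] R. L. Dobrushin, "Shannon's theorems for channels with synchronization errors," *Probl. Inf. Transm.*, vol. 3, no. 4, 1967.

[2] Y. Kanoria and A. Montanari, "Optimal coding for the binary deletion channel with small deletion probability," *IEEE Trans. Inf. Theory*, vol. 59, no. 10, 2013. Numbering follows arXiv:1104.5546.

[3] M. Mitzenmacher and E. Drinea, "A simple lower bound for the capacity of the deletion channel," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, 2006.

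[4] E. Drinea and M. Mitzenmacher, "Improved lower bounds for the capacity of i.i.d. deletion and duplication channels," *IEEE Trans. Inf. Theory*, vol. 53, no. 8, 2007.

[5] R. Venkataramanan, S. Tatikonda, and K. Ramchandran, "Achievable rates for channels with deletions and insertions," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[6] I. Rubinstein and R. Con, "Improved upper and lower bounds on the capacity of the binary deletion channel," in *Proc. IEEE ISIT*, 2023.

[7] H. Khodaiemehr, C. Feng, and T. M. Duman, "Improved lower bounds on the capacity of the binary deletion channel via a learning approach to run-length inputs," arXiv:2609.24908, 2026.

[8] D. Fertonani and T. M. Duman, "Novel bounds on the capacity of the binary deletion channel," *IEEE Trans. Inf. Theory*, vol. 56, no. 6, 2010.

[9] M. Cheraghchi, "Capacity upper bounds for deletion-type channels," *J. ACM*, vol. 66, no. 2, 2019.

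[10] D. Papailiopoulos, "Binary deletion channel capacity to within one hundredth of a bit," arXiv:2609.19412, 2026.

[11] J. G. Smith, "The information capacity of amplitude- and variance-constrained scalar Gaussian channels," *Inf. Control*, vol. 18, no. 3, 1971.

[12] C. Bouette, S. Pearson, R. Con, and J. Ribeiro, "Capacity of additive-noise sticky channels," arXiv:2608.01433, 2026.

[13] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[14] K. A. S. Abdel-Ghaffar, "Capacity per unit cost of a discrete memoryless channel," *Electron. Lett.*, vol. 29, no. 2, 1993.

[15] N. Holden, R. Pemantle, Y. Peres, and A. Zhai, "Subpolynomial trace reconstruction for random strings and arbitrary deletion probability," *Math. Stat. Learn.*, vol. 2, 2019.

[16] R. Jeong and F. Pernice, "The random subsequence model and uniform codes for the deletion channel," arXiv:2604.07234, 2026.

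[17] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[18] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[19] H.-O. Georgii, *Gibbs Measures and Phase Transitions*, 2nd ed. De Gruyter, 2011.
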